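# Nonparametric Discrete Choice Models with Finitely Many Segments: Identification without Special Regressors

Claude

*Autonomous unpublished manuscript*

## Abstract

We study discrete choice models in which consumers belong to finitely many unobserved segments. The number of segments, their sizes, their utility functions and their error distributions are all unknown. We prove that, up to labels and the location and scale of utility, all of them are identified from one choice per consumer. Two alternatives suffice, and the attributes, which are exogenous, may vary in an arbitrarily small open set. No special regressor, linear index, or point at which heterogeneity vanishes is used. The conditions are that utilities are smooth with nonzero gradients, that segments differ in how they trade off two attributes of one alternative, and that the error distributions are real analytic. Maximum likelihood over a compact set of such models is strongly consistent. In binary choice, if the segments' trade-offs differ for both alternatives, it recovers them at the rate $N^{-1/2+\epsilon}$, for every $\epsilon>0$, off a nowhere dense set.

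JEL Classification Code: C14; C25; C35.

Keywords: Discrete Choice; Heterogeneity; Latent Class; Nonparametric; Web Geometry

## 1. INTRODUCTION

The conditional logit model of McFadden (1974) gives all consumers the same linear subutility and the same known error distribution. When these restrictions are dropped together, a basic question arises. Can the data distinguish one population with a complicated utility function from several populations with different ones? Three lines of research bear on this question.

The first keeps the systematic subutility common to all consumers and makes it nonparametric. Matzkin (1992, 1993) identified it jointly with the error distribution. Allen and Rehbeck (2019) showed that the symmetry of cross derivatives of demand can replace a special regressor, that is, a regressor that enters additively with a known coefficient.

The second allows heterogeneity and keeps a linear index. It includes Ichimura and Thompson (1998), Fox, Kim, Ryan and Bajari (2012), and Allen and Rehbeck (2020). The latent class logit of Kamakura and Russell (1989) belongs here, and Grün and Leisch (2008) and Li, Zhang and Bing (2026) study its identification.

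The third allows both nonlinearity and heterogeneity. Briesch, Chintagunta and Matzkin (2010), henceforth BCM, identify a subutility that is monotone in a scalar unobservable. They need special regressors with large support and a known attribute value at which all consumers agree. Fox and Gandhi (2016) identify a distribution over countably many analytic utility functions, again with large-support special regressors. Kitamura and Laage (2018) identify finite mixtures of nonparametric regressions with unknown errors. They observe the continuous outcome, which in a choice model amounts to having such a regressor. Other routes use repeated choices (Kasahara and Shimotsu 2009) or knowledge of which types never choose which alternatives (Kops, Manzini, Mariotti and Pasichnichenko 2026).

BCM's application shows how far these conditions are from practice. It has two alternatives and three segments, whereas their theorem assumes a continuous heterogeneity distribution. Its special regressor is the time since the last shopping trip, whose coefficient is held equal across segments.

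We show that, with finitely many segments, none of these devices is needed. Suppose that utilities are smooth and nonsatiated, that segments have different marginal rates of substitution between two attributes, and that errors have real analytic distributions. Then choice probabilities on any open set determine the number of segments and each segment's size, cardinal utility and error distribution. The result holds for every model in this class, with no genericity condition and no bound on the number of segments. To our knowledge it is the first to identify heterogeneous nonparametric utilities and unknown error distributions from a single choice without a special regressor. It does not contain BCM's theorem, because it excludes a continuum of types. We show that this exclusion cannot simply be removed.

The argument has two parts. First, each segment's demand is constant along its own indifference curves. Several families of curves form a *web*, and by a theorem of Bol (1932) the ways in which functions constant along them can cancel form a finite-dimensional space. For linear indices this is the uniqueness of sums of ridge functions up to polynomials (Diaconis and Shahshahani 1984; Buhmann and Pinkus 1999). Changing a rival alternative's attributes moves a segment's demand through an infinite-dimensional space, so no segment can be cancelled. Second, a finite-dimensional ambiguity remains, and we show that it cannot conceal a nonlinear transformation of utility. With two alternatives this needs a rigidity lemma, which is the main technical step.

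Section 2 sets out the model. Section 3 gives the identification theorems and Section 4 the estimation theorems. Section 5 relates them to BCM's model of store format choice, and Section 6 concludes. Proofs are in the Appendix.

## 2. THE MODEL

A consumer chooses among $J\ge2$ alternatives. Alternative $j$ has observed attributes $z_j\in\mathbb R^{K_j}$, and $z=(z_1,\dots,z_J)$. We condition throughout on observed consumer characteristics $s$ and omit them, so every object below may depend on $s$.

The consumer belongs to an unobserved segment $\omega\in\{1,\dots,C\}$, and $\Pr(\omega=c)=\pi_c>0$. In segment $c$ the utility of alternative $j$ is
$$v_{cj}(z_j)+\varepsilon_j .$$
Let $F_c$ be the distribution of $(\varepsilon_2-\varepsilon_1,\dots,\varepsilon_J-\varepsilon_1)$ in segment $c$. For $u\in\mathbb R^J$, let
$$q_{cj}(u)=\Pr(u_j+\varepsilon_j>u_k+\varepsilon_k\ \ \forall k\ne j\mid\omega=c).$$
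When $(\omega,\varepsilon)$ is independent of $z$, the probability that $j$ is chosen is
$$p_j(z;\theta)=\sum_{c=1}^C\pi_c\,q_{cj}\big(v_{c1}(z_1),\dots,v_{cJ}(z_J)\big).\tag{1}$$
Here the *structure* $\theta$ consists of $C$ and all the $\pi_c$, $v_{cj}$ and $F_c$. For $J=2$,
$$p_1(z;\theta)=\sum_{c=1}^C\pi_c\,F_c\big(v_{c1}(z_1)-v_{c2}(z_2)\big).\tag{2}$$

Choices are unaffected if, in segment $c$, we replace $v_{cj}$ by $\kappa_cv_{cj}+\beta_{cj}$ and $\varepsilon_j$ by $\kappa_c\varepsilon_j-\beta_{cj}$, with $\kappa_c>0$. We therefore fix a point $z^0$ in the set $Z$ defined below and normalize
$$v_{cj}(z_j^0)=0,\qquad |\nabla v_{c1}(z_1^0)|=1 .$$

## 3. NONPARAMETRIC IDENTIFICATION

DEFINITION: *A class of normalized structures is identified if any two members with the same choice probabilities on $Z$ coincide after their segments are relabeled.*

Smooth means infinitely differentiable. For vectors $a$ and $b$, $a\wedge b$ denotes the vector of minors $a_ib_k-a_kb_i$, which is zero exactly when $a$ and $b$ are linearly dependent.

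ASSUMPTION 1: *$(\omega,\varepsilon)$ is independent of $z$. The support of $z$ contains $Z=Z_1\times\dots\times Z_J$, where each $Z_j\subset\mathbb R^{K_j}$ is nonempty, open and connected, $K_j\geq1$, and $K_1\ge2$. The functions $v_{cj}$ are defined on $Z_j$.*

ASSUMPTION 2: *Each $v_{cj}$ is smooth, and its gradient vanishes nowhere.*

ASSUMPTION 3: *For $c\ne d$, there is no point of $Z_1$ at which $\nabla v_{c1}\wedge\nabla v_{d1}$ and all its derivatives vanish.*

ASSUMPTION 4: *Each $F_c$ has a density, and each $q_{cj}$ is real analytic on $\mathbb R^J$.*

As an example, let each alternative have a price and a distance. Let utility be any smooth function with negative derivatives in both, and suppose that at each point no two segments would pay the same amount to shorten the distance. Let $\varepsilon$ be the sum of i.i.d. extreme value errors and an independent random vector with an arbitrary, segment-specific distribution. Then Assumptions 2–4 hold.

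Assumption 1 allows $Z$ to be as small as we like. Assumption 2 says that every alternative has an attribute that matters. Assumption 3 says that segments differ in their trade-offs, and it concerns only one alternative. It allows indifference curves of different segments to touch, provided the contact has finite order. If utilities are analytic, it says only that no two segments have the same indifference map. Assumption 4 covers logit, nested logit and nonsingular probit errors. As the example shows, it also covers a dense set of error distributions and permits continuous heterogeneity in intercepts within each segment.

THEOREM 1: *Under Assumption 1, the class of all normalized structures that satisfy Assumptions 2–4 is identified. That is, for every $J\ge2$, the choice probabilities on $Z$ determine $C$ and, up to labels, every $\pi_c$, $v_{cj}$ and $F_c$.*

Some extrapolation is unavoidable if segment sizes and entire error distributions are to be learned from a bounded set, and analyticity supplies it. It is not what separates the segments. For that purpose a weaker condition suffices.

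ASSUMPTION 4′: *Each $q_{cj}$ is smooth, and on no open box is $q_{c1}$ a finite sum $\sum_i\alpha_i(u_1)\beta_i(u_2,\dots,u_J)$.*

For $J=2$ this says that $F_c$ is smooth and agrees on no interval with an exponential polynomial $\sum_iP_i(t)e^{\mu_it}$.

THEOREM 2: *Under Assumption 1, let $\theta$ and $\tilde\theta$ satisfy Assumptions 2, 3 and 4′ and have the same choice probabilities on $Z$. Then $C=\tilde C$ and, after relabeling, $\nabla v_{c1}$ and $\nabla\tilde v_{c1}$ are parallel throughout $Z_1$ for every $c$. Thus the number of segments and their marginal rates of substitution for alternative 1 are identified.*

Four binary examples show what the conditions rule out.

(i) *Segments with the same trade-offs.* Let errors be logistic, and let $a(z_1)>1$ and $b(z_2)>1$ be smooth with nonzero gradients. Consider two equal segments, one with utilities $\log(a+1)$ and $\log(b-1)$, the other with $\log(a-1)$ and $\log(b+1)$. Then $p_1=a/(a+b)$, exactly as for one segment with utilities $\log a$ and $\log b$. Without Assumption 3, nonlinearity and heterogeneity are confounded even when the error distribution is known.

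(ii) *A continuum of segments.* Let $z_1=(x_1,x_2)$ and let $\omega$ be uniform on $[0,2\pi)$. Take $v_{\omega1}=x_1+\cos(x_2+\omega)$, a common utility for alternative 2, and logistic errors. Assumptions 2–4 hold for all types. Yet the distribution of $\cos(x_2+\omega)$ does not depend on $x_2$. The choices are those of one segment with $v_1=x_1$ and a different analytic error distribution.

(iii) *Linear probabilities.* If a common $F$ is linear on the relevant range, (2) depends only on the average utilities. So Assumption 4′ cannot be dropped.

(iv) *No variation in the rival.* If the $v_{c2}$ are constant, then $p_1$ depends on $z_1$ alone and is always a one-segment logit.

Theorem 1 uses a single cross section. In a panel, $s$ may include the previous choice. The theorem then applies with no model of the initial condition, provided its assumptions hold given $s$. If the indifference maps for alternative 1 do not depend on $s$, they link the segment labels across values of $s$.

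## 4. NONPARAMETRIC ESTIMATION

We observe the attributes $z^i$ and the chosen alternative $j_i$ for $N$ consumers. Let $\hat\theta$ maximize
$$L(\theta)=\sum_{i=1}^N\log p_{j_i}(z^i;\theta)$$
over a set $\Theta$. Structures that differ only in labels are treated as equal. We say that $\theta_n\to\theta$ if eventually $C_n=C$ and, after relabeling, the sizes converge, the utilities converge with all derivatives uniformly on $\bar Z_j$, and the $q_{cj}$ converge with all derivatives uniformly on compact sets. This implies weak convergence of the $F_c$.

ASSUMPTION 5: *The observations are i.i.d. and generated by $\theta^*$. The set $Z$ is a bounded box, and $z$ is distributed on $Z$ with a density that is bounded and bounded away from zero.*

ASSUMPTION 6: *$\Theta$ is a compact set of normalized structures that satisfy Assumptions 2–4 and whose utilities are smooth on $\bar Z_j$. It contains $\theta^*$.*

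For an example, fix $\bar C$, $\delta>0$ and constants $B_0,B_1,\dots$. Require that $C\le\bar C$, and that $\pi_c$, $|\nabla v_{cj}|$ and $|\nabla v_{c1}\wedge\nabla v_{d1}|$ for $c\neq d$ be at least $\delta$. Require that $\|v_{cj}\|_{C^m}\le B_m$ for all $m$, and that $F_c$ have first absolute moment at most $B_0$. Finally, require that $q_{cj}$ extend holomorphically to $\{\max_k|\operatorname{Im}u_k|<\delta\}$ with modulus at most $B_0$. This set is compact by the theorems of Arzelà–Ascoli, Prokhorov and Montel.

THEOREM 3: *Under Assumptions 1, 5 and 6, $\hat\theta\to\theta^*$ almost surely. In particular, almost surely $\hat C=C^*$ for all large $N$.*

BCM recover heterogeneity by deconvolution, which is severely ill-posed when the errors are logistic. With finitely many segments, recovering the trade-offs costs only finitely many derivatives.

THEOREM 4: *Let $J=2$, let Assumptions 1, 5 and 6 hold, and suppose that $\theta^*$ satisfies Assumption 3 for alternative 2 as well. There is a dense open set $O\subset Z_1$, depending on $\theta^*$, with the following property. For every compact $Q\subset O$, every $c$ and every $\epsilon>0$, after relabeling,*
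$$\sup_{z_1\in Q}\left|\frac{\nabla\hat v_{c1}(z_1)}{|\nabla\hat v_{c1}(z_1)|}-\frac{\nabla v^*_{c1}(z_1)}{|\nabla v^*_{c1}(z_1)|}\right|=O_p(N^{-1/2+\epsilon}).$$
*The same holds for alternative 2.*

The exponent is close to $1/2$ because Assumption 6 bounds derivatives of all orders. We claim no rate for the segment sizes or the error distributions.

## 5. APPLICATION TO STORE FORMAT CHOICE

In BCM's application, households choose between two store formats. Apart from terms in household characteristics, segment $c$ values a format with basket cost $S$ and distance $D$ at $m(-\omega_cS,-D)$, and the errors are extreme value. This is model (2) with $z_j=(S_j,D_j)$.

Suppose that $m$ is smooth with positive partial derivatives, and that the two formats' costs and distances satisfy Assumption 1 given the household characteristics. Assumption 3 then holds whenever the segments' values of travel time differ at each point. In that case Theorem 1 identifies the specification without the common coefficient on time since the last trip and without an anchor point for cost. It also allows each segment its own unrestricted utility function and its own analytic error distribution, and it identifies the number of segments. We do not re-estimate the model here.

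## 6. CONCLUSIONS

With finitely many segments that differ in their trade-offs, smooth nonsatiated utilities and analytic errors, nonlinearity and heterogeneity can always be told apart. One choice per consumer and local exogenous variation in the attributes are enough.

Several questions remain open. Theorem 1 does not cover an outside option with constant utility, or attributes that are correlated with the unobservables. We do not know which restrictions would restore identification with a continuum of types. We have also not addressed how to compute $\hat\theta$ efficiently.

## APPENDIX A: Theorem Proofs

### Preliminaries

A function $k(u,y)$ on a product set has *finite rank* if the functions $k(\cdot,y)$ span a finite-dimensional space over $\mathbb C$. We write $k\equiv k'$ if $k-k'$ has finite rank. If the rank is $n$, there are points $u_l,y_i$ and constants $\gamma_{il}$ such that
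$$k(u,y)=\sum_{i,l\le n}k(u,y_i)\,\gamma_{il}\,k(u_l,y).\tag{A1}$$
Hence finite rank is preserved by sums, by differentiation, and by multiplication by a function of $u$ alone or of $y$ alone. Rank at most $n$ means that all minors of order $n+1$ vanish. This property passes to pointwise limits. For analytic $k$ it extends from an open box to the whole domain.

We use two facts about exponential polynomials $E(t)=\sum_iP_i(t)e^{\mu_it}$, where the $\mu_i\in\mathbb C$ are distinct and the $P_i$ are nonzero polynomials.

**(E1)** (Levi-Civita 1913.) If $g$ is smooth and $g(u-w)$ has finite rank on an open box, then $g$ is an exponential polynomial on an interval. Indeed, for fixed $w$ the functions $g^{(m)}(\cdot-w)$ lie in one finite-dimensional space. So $g$ solves a linear differential equation with constant coefficients.

**(E2)** If some $\operatorname{Re}\mu_i\ge0$, then $\int_n^{n+1}|E|$ stays away from zero as $n\to+\infty$. If some $\operatorname{Re}\mu_i\le0$, the same holds as $n\to-\infty$. To see the first claim, write $E=t^me^{\sigma t}(T(t)+o(1))$, where $\sigma=\max_i\operatorname{Re}\mu_i$ and $T\neq0$ is a trigonometric sum. The translates of $T$ lie in a compact subset of a finite-dimensional space, and this subset omits zero. The second claim follows by reflection.

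By (E2), an exponential polynomial with finite limits at both ends is constant, and a nonzero one has $\int|E|/(1+|t|)\,dt=\infty$.

The first lemma is a weak form of Bol's bound (Bol 1932; Pereira and Pirio 2015). We include the short proof.

LEMMA 1: *Let $h_1,\dots,h_L$ be smooth on an open ball $U$, with gradients that are nonzero and pairwise linearly independent at every point. The tuples $(g_1,\dots,g_L)$ of smooth functions on the intervals $h_l(U)$ such that $\sum_lg_l(h_l)=0$ on $U$ form a space of dimension at most $L^2$.*

*Proof.* If $\ell_1,\dots,\ell_L$ are nonzero, pairwise independent linear forms, then $\ell_1^m,\dots,\ell_L^m$ are linearly independent for $m\ge L$. To isolate $\ell_l^m$, differentiate once for each $k\neq l$, in a direction annihilated by $\ell_k$ but not by $\ell_l$.

Differentiate the relation $L$ times. This expresses $\sum_lg_l^{(L)}(h_l)(dh_l)^L$, and hence each $g_l^{(L)}(h_l)$, as a linear function of the vector
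$$\Gamma=\big(g_l^{(m)}(h_l)\big)_{l\le L,\ 0\le m<L}.$$
The coefficients are smooth and depend only on the $h_l$. So $\Gamma$ solves a fixed linear system $d\Gamma=A\Gamma$ and is determined by its value at one point. ∎

LEMMA 2: *(a) The translates of a distribution function on $\mathbb R$ and of its derivatives are linearly independent.*

*(b) Under Assumption 4, neither $q_{cj}$ nor $\partial_kq_{cj}$, $k\ne j$, has finite rank as a function of $u_1$ and $y=(u_2,\dots,u_J)$ on any open box.*

*Proof.* (a) Differentiate a linear relation once and take Fourier transforms. The characteristic function is nonzero near the origin, so an exponential polynomial vanishes there. All its coefficients are therefore zero.

(b) Drop the index $c$. By analyticity, finite rank on a box implies finite rank on $\mathbb R^J$. If $\partial_1q_j$ has finite rank, so does $q_j$, by integration. Suppose $\partial_kq_j$ has finite rank, with $k\ne1,j$. Then the differences $q_j(u)-q_j(u')$, where $u'$ differs from $u$ only in coordinate $k$, lie in one finite-dimensional space of functions of $u_1$. Letting $u_k'\to\infty$ shows again that $q_j$ has finite rank.

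It remains to treat $q_j$. Let $i=j$ if $j\neq1$, and $i=2$ otherwise. Send all coordinates except $u_1$ and $u_i$ to $-\infty$. The limit is a distribution function evaluated at $\pm(u_1-u_i)$, which has infinite rank by (a). ∎

The next lemma is the rigidity result needed for $J=2$. The kernels in its proof are integrable in the sense of Its, Izergin, Korepin and Slavnov (1990). Step 3 follows the idea of Burchnall and Chaundy (1923) that commuting operators satisfy an algebraic relation.

We use one classical theorem, due to Briot–Bouquet and Weierstrass (see Eremenko, Liao and Ng 2009). *A function $a$ that is meromorphic on $\mathbb C$ and satisfies $P(a,a')=0$, for a nonzero polynomial $P$ with constant coefficients, is rational, rational in some $e^{\lambda u}$, or elliptic.*

LEMMA 3: *Let $H$ and $\tilde H$ be positive multiples of real analytic distribution functions on $\mathbb R$. Let $\phi$ and $\psi$ be smooth real functions with nonvanishing derivatives on open intervals $I$ and $I'$. If*
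$$H(u-w)\equiv\tilde H(\phi(u)-\psi(w))\quad\text{on }I\times I',$$
*then $\phi'$ and $\psi'$ are equal to the same constant.*

*Proof.* Put $f=H'$, $\tilde f=\tilde H'$, $k=f(u-w)$ and $\tilde k=\tilde f(\phi(u)-\psi(w))$. By Lemma 2(a) and analyticity, $k$ has infinite rank on every box. Differentiating the hypothesis gives
$$k\equiv\phi'(u)\tilde k,\qquad k\equiv\psi'(w)\tilde k.\tag{A2}$$
With $a=1/\phi'$ and $b=1/\psi'$, it follows that
$$R(u,w):=(a(u)-b(w))\,f(u-w)\equiv0.\tag{A3}$$
If $a$ is constant, (A3) forces $b=a$, and we are done. Suppose it is not. Shrink the box around a point at which $a'\ne0$ and $a(u)\neq b(w)$, and translate so that this point is the origin and $\phi(0)=\psi(0)=0$.

The hypothesis is symmetric. In the variable $\tau=\phi(u)$, the role of $a$ is played by the function $\tilde a$ defined by
$$\tilde a(\phi(u))\,a(u)=1.\tag{A4}$$
So whatever we prove about $f$ and $a$ holds also for $\tilde f$ and $\tilde a$.

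*Step 1: $f$, $a$ and $b$ extend meromorphically to $\mathbb C$.* The function $f$ is holomorphic on some disc $|t|<r_0$. Take the box to be $|u|,|w|<\delta$, with $\delta<r_0/4$. By (A3), there is a nontrivial relation $\sum_ic_iR(\cdot,w_i)=0$ with distinct $w_i$. Hence
$$a(u)=\frac{\sum_ic_i\,b(w_i)f(u-w_i)}{\sum_ic_if(u-w_i)},$$
and the denominator is not identically zero, by Lemma 2(a). There is a similar formula for $b$.

Suppose $f$ is meromorphic on $|t|<r$, with $r\ge r_0$. Then $a$, $b$ and the factors in formula (A1) for $R$ are meromorphic on the disc of radius $r-\delta$. The identity
$$f(t)=\frac{R(t/2,-t/2)}{a(t/2)-b(-t/2)},$$
whose denominator is nonzero at $t=0$, extends $f$ to the disc of radius $2(r-\delta)>3r/2$. Iterating proves the claim.

*Step 2: $a$ is entire.* The function $\phi=\int du/a$ continues along any path that avoids the zeros of $a$, and (A4) persists. Suppose $a$ has a pole of order $m\ge1$ at $u_0$. Then $\phi-\phi(u_0)$ vanishes there to order $m+1$, so the order of $\tilde a\circ\phi$ at $u_0$ is a multiple of $m+1$. By (A4) that order is $m$, a contradiction.

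*Step 3: $a$ and $a'$ are algebraically dependent.* The operator $\partial_u+\partial_w$ annihilates $k$. Applying it to (A3) shows that $R_2=(a'(u)-b'(w))k$ has finite rank. With $R_1=R$, we have
$$(a'(u)-b'(w))R_1=(a(u)-b(w))R_2.\tag{A5}$$
Suppose $a$ and $a'$ are algebraically independent over $\mathbb C$. All the functions $R_i(\cdot,w)$ lie in a finite-dimensional space $V$ of meromorphic functions. Choose a basis $e_1,\dots,e_n$ of the span of $V$ over the field $\mathbb C(a,a')$. After dividing the basis by a common denominator, we can write
$$R_i(\cdot,w)=\sum_le_l\,P_{il}(a,a';w),$$
where the $P_{il}(X,Y;w)$ are polynomials in $(X,Y)$ whose degrees are bounded independently of $w$.

By (A5), $(Y-b'(w))P_{1l}=(X-b(w))P_{2l}$. So $X-b(w)$ divides every $P_{1l}$. Then $f(\cdot-w)=R_1(\cdot,w)/(a-b(w))$ lies in a finite-dimensional space that does not depend on $w$. This contradicts the infinite rank of $k$.

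By the classical theorem and Step 2, $a$ is a polynomial in $u$ or a Laurent polynomial in some $e^{\lambda u}$.

*Step 4: the form of $f$.* Call a pair $(\alpha,\beta)$ of analytic functions *admissible* if $(\alpha(u)-\beta(w))k\equiv0$. Admissible pairs include $(1,1)$ and $(a,b)$. They are closed under linear combinations, products, derivatives, and reciprocals of nonvanishing pairs. If one member of an admissible pair is zero, so is the other.

Suppose $a$ is a polynomial. Differentiating, we get an admissible pair $(u,\beta)$, and differentiating once more gives $\beta'=1$. By (E1), $(t-t_0)f(t)$ is then a nonzero exponential polynomial for some $t_0$. Since $f$ is integrable, this contradicts (E2).

So $a=\sum_mc_me^{m\lambda u}$. Choose $\lambda$ so that the integers $m$ with $c_m\ne0$ have greatest common divisor one. Each monomial that occurs in $a$ is a linear combination of $a$ and its derivatives. It therefore belongs to an admissible pair, whose second member solves the same first-order differential equation. Taking products and reciprocals gives an admissible pair $(e^{\lambda u},\gamma e^{\lambda w})$. By (E1),
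$$f(t)=\frac{E(t)}{e^{\lambda t}-\gamma}\tag{A6}$$
for a nonzero exponential polynomial $E$.

Because $a$ is real on $\mathbb R$, its exponents are closed under conjugation, so $\lambda$ is real or purely imaginary. In the second case $E$ would be integrable, contrary to (E2). So we may take $\lambda>0$. Then $E$ is integrable on $(-\infty,0)$ and $e^{-\lambda t}E$ is integrable on $(0,\infty)$. By (E2),
$$0<\operatorname{Re}\mu<\lambda\quad\text{for every exponent }\mu\text{ of }E.\tag{A7}$$
In the same way, $\tilde a$ is a Laurent polynomial in some $e^{\tilde\lambda\tau}$, with $\tilde\lambda>0$ chosen by the same rule.

*Step 5: monodromy.* Consider the smallest field of meromorphic germs at $u=0$ that contains $\mathbb C$ and $a$ and is closed under $d/du$. By Step 4 it is $\mathbb C(e^{\lambda u})$. It is also the smallest field that contains $\mathbb C$ and $1/a=\tilde a\circ\phi$ and is closed under $d/d\tau=a\,d/du$. So it equals $\mathbb C(e^{\tilde\lambda\tau})$. Two generators of a field of rational functions are related by a Möbius map $M$, so
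$$e^{\lambda u}=M(e^{\tilde\lambda\tau}).$$
If $M$ preserved the set $\{0,\infty\}$, then $\phi$ would be affine and $a$ constant. Hence $M(e^{\tilde\lambda\tau})$ has a simple zero or pole at some $\tau_0\in\mathbb C$. Continuing $u=\phi^{-1}(\tau)$ along a suitably oriented loop around $\tau_0$ replaces $u$ by $u+\Lambda$, where $\Lambda=2\pi i/\lambda$.

By (A2), the functions
$$\tau\mapsto f(\phi^{-1}(\tau)-w)-\psi'(w)\tilde f(\tau-\psi(w))$$
span a finite-dimensional space. Linear relations among them persist under continuation along the loop, which leaves the second term unchanged. Subtracting the original functions from the continued ones shows that $f(u-w+\Lambda)-f(u-w)$ has finite rank. By (E1) and (A6),
$$f(t+\Lambda)-f(t)=\frac{E(t+\Lambda)-E(t)}{e^{\lambda t}-\gamma}$$
is an exponential polynomial. Here $\gamma\ne0$, because $k$ has infinite rank. By (A7) this function tends to zero as $t\to\pm\infty$, so it vanishes. Thus $E$ has period $\Lambda$, and its exponents lie in $\lambda\mathbb Z$. This contradicts (A7). ∎

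### PROOF OF THEOREMS 1 AND 2:

Let $\theta$ and $\tilde\theta$ have the same choice probabilities. By continuity these agree at every point of $Z$. Write $y=(z_2,\dots,z_J)$. By Assumption 2, each utility function is an open map. By Lemma 2(b), Assumption 4 implies Assumption 4′. Steps 1 and 2 use only the latter.

*Step 1: matching the segments locally.* Consider the $C+\tilde C$ gradients $\nabla v_{c1}$ and $\nabla\tilde v_{d1}$. Let $G\subset Z_1$ be the set of points near which each pair of them is either parallel throughout or independent throughout. This set is open and dense.

Near a point of $G$, group together the segments with parallel gradients. By Assumption 3, a group contains at most one segment from each structure. If a group contains $c$ and $d$, then on a small ball $U$ we have $\tilde v_{d1}=\phi(v_{c1})$, with $\phi$ smooth and $\phi'\ne0$. Choose one utility function $h_l$ from each group.

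For fixed $j$ and $y$, subtracting the two versions of (1) gives a relation
$$\sum_lg_{lj}(h_l(z_1),y)=0\quad\text{on }U.$$
By Lemma 1, each $g_{lj}(\cdot,y)$ lies in a finite-dimensional space that does not depend on $y$. If a group had one member, that member's $q_{c1}$ would have finite rank on a box, contrary to Assumption 4′. So all groups are pairs, and $C=\tilde C$. For each pair, dropping segment indices, we have for all $j$
$$\pi\,q_j\big(u,v_2(z_2),\dots,v_J(z_J)\big)\equiv\tilde\pi\,\tilde q_j\big(\phi(u),\tilde v_2(z_2),\dots,\tilde v_J(z_J)\big)\tag{A8}$$
as functions of $u\in v_1(U)$ and $y\in Z_2\times\dots\times Z_J$.

*Step 2: the matching is the same everywhere.* For a permutation $\sigma$, let $G_\sigma$ be the open subset of $G$ on which each $c$ is paired with $\sigma(c)$. The closures of these sets in $Z_1$ cover $Z_1$.

Suppose $x$ lies in the closures of $G_\sigma$ and $G_{\sigma'}$, with $d=\sigma(c)\ne d'=\sigma'(c)$. Then $\nabla v_{c1}\wedge\nabla\tilde v_{d1}$ and $\nabla v_{c1}\wedge\nabla\tilde v_{d'1}$ vanish to infinite order at $x$. Since $\nabla v_{c1}(x)\ne0$, so does $\nabla\tilde v_{d1}\wedge\nabla\tilde v_{d'1}$. This contradicts Assumption 3.

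So the closures are disjoint. As $Z_1$ is connected, only one permutation occurs, and we relabel so that it is the identity. By continuity, $\nabla v_{c1}$ and $\nabla\tilde v_{c1}$ are parallel on all of $Z_1$. This proves Theorem 2.

*Step 3: utilities agree up to location and scale.* Now impose Assumption 4 and fix a matched pair. We show that there is a constant $\kappa\neq0$ such that
$$\phi'=\kappa,\qquad\nabla\tilde v_j=\kappa\nabla v_j\ \text{ on }Z_j\quad(j\ge2).\tag{A9}$$

Let $J=2$. Fix $z_2$ and a direction $e$ in which both $v_2$ and $\tilde v_2$ have nonzero derivatives at $z_2$. Along a short segment in that direction, $\tilde v_2=\psi(v_2)$ with $\psi'\neq0$. Lemma 3, applied to (A8) with $j=1$, gives $\phi'=\psi'=\kappa$. This constant does not depend on $z_2$ or $e$, because $\phi$ does not. The directions $e$ are dense, so (A9) follows.

Let $J\ge3$. We use the symmetry $\partial_kq_j=\partial_jq_k$, as do Allen and Rehbeck (2019). It holds because $q$ is the gradient of $E[\max_j(u_j+\varepsilon_j)-\max_j\varepsilon_j]$. Take distinct $j,k\ge2$. Differentiate equation $j$ of (A8) in $z_k$, and equation $k$ in $z_j$. This gives
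$$\pi\,\partial_kq_j\,\nabla v_k\equiv\tilde\pi\,\partial_k\tilde q_j\,\nabla\tilde v_k,\qquad\pi\,\partial_kq_j\,\nabla v_j\equiv\tilde\pi\,\partial_k\tilde q_j\,\nabla\tilde v_j.$$
Eliminating $\partial_k\tilde q_j$, we obtain, entry by entry,
$$\partial_kq_j\,\big(\nabla v_j\otimes\nabla\tilde v_k-\nabla\tilde v_j\otimes\nabla v_k\big)\equiv0.$$
The matrix in parentheses depends only on $y$. By Lemma 2(b) it vanishes identically. Since $z_j$ and $z_k$ vary separately, $\nabla\tilde v_j=\kappa\nabla v_j$ for all $j\ge2$, with one constant $\kappa\ne0$.

Next differentiate equation 1 of (A8) in $z_2$, and equation 2 in $u$. This gives
$$\pi\,\partial_1q_2\equiv\kappa\tilde\pi\,\partial_1\tilde q_2,\qquad\pi\,\partial_1q_2\equiv\phi'(u)\tilde\pi\,\partial_1\tilde q_2.$$
By Lemma 2(b), $\phi'=\kappa$. This proves (A9).

In both cases $\kappa$ is determined by alternative 2, so it does not depend on the ball $U$. Hence $\nabla\tilde v_1=\kappa\nabla v_1$ on $G$, and by continuity on $Z_1$. By connectedness, $\tilde v_j=\kappa v_j+\beta_j$ on $Z_j$ for all $j$. The normalization gives $\beta_j=0$ and $|\kappa|=1$.

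*Step 4: sizes and error distributions.* Let
$$\rho(u)=\pi q_1(u)-\tilde\pi\tilde q_1(\kappa u),\qquad u\in\mathbb R^J.$$
By (A8) and analyticity, $\rho$ has finite rank in $u_1$ versus the other coordinates. It is also unchanged when a constant is added to all coordinates. Fix $u_2,\dots,u_J$ and put $g(t)=\rho(t,u_2,\dots,u_J)$. Then
$$g(t-w)=\rho(t,u_2+w,\dots,u_J+w)$$
has finite rank. By (E1) and analyticity, $g$ is an exponential polynomial on $\mathbb R$. It has finite limits at both ends, so it is constant.

If $\kappa=-1$, these limits are $-\tilde\pi$ and $\pi$, which is impossible. So $\kappa=1$, and the limits are $0$ and $\pi-\tilde\pi$. Thus $\pi=\tilde\pi$ and $q_1=\tilde q_1$. Since $q_1(u)=F(u_1-u_2,\dots,u_1-u_J)$, we get $F=\tilde F$. This proves Theorem 1. ∎

### PROOF OF THEOREM 3:

Each $q_{cj}$ is positive. Otherwise, by monotonicity, it would vanish on an open set, and hence everywhere. So $\log p_j(z;\theta)$ is continuous and bounded on the compact set $\bar Z\times\Theta$. By the uniform law of large numbers, $L(\theta)/N$ converges almost surely, uniformly on $\Theta$, to its continuous expectation. By the information inequality and Theorem 1, the expectation is uniquely maximized at $\theta^*$. Compactness gives $\hat\theta\to\theta^*$, as in Wald (1949). ∎

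### PROOF OF THEOREM 4:

Write $x=z_1$, $y=z_2$, $C=C^*$, $v_c=v^*_{c1}$, $w_c=v^*_{c2}$, $f_c=\pi_c^*(F^*_c)'$ and $p=p_1(\cdot;\theta^*)$. Put $\nu=C^2+C+1$. The letter $M$ denotes constants that may change from line to line.

*Step 1: an algebraic fact.* Fix $x$ at which the linear forms $\ell_d=dv_d(x)$ are pairwise independent. Let $[h]$ denote the Taylor polynomial of order $\nu$ of $h$ at $x$, and put $t_d=v_d-v_d(x)$. Let $S_x$ be the span of the $[t_d^m]$, for $d\le C$ and $0\le m\le\nu$. Let $\Pi_x$ be the orthogonal projection of coefficient vectors onto $S_x^\perp$, and define
$$T_{x,c}[h]=\big(\Pi_x[h\,t_c^m]\big)_{0\le m\le\nu}.$$
We claim that $T_{x,c}[h]=0$ implies that $\ell=dh(x)$ is a multiple of $\ell_c$.

We may assume $h(x)=0$ and $\ell\ne0$. For each of the $C^2+1$ integers $m$ from $C$ to $C^2+C$, write $[ht_c^m]=\sum_d[P_{dm}(t_d)]$, with polynomials $P_{dm}$ of degree at most $\nu$ and no constant term. There are numbers $\lambda_m$, not all zero, such that no $P_d=\sum_m\lambda_mP_{dm}$ has a term of degree $C$ or less, since this imposes only $C^2$ linear conditions.

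Let $m_0$ be the least $m$ with $\lambda_m\neq0$. Compare the terms of lowest order in
$$\Big[h\sum_m\lambda_mt_c^m\Big]=\sum_d[P_d(t_d)].$$
For $n>C$ the powers $\ell_d^n$ are independent, so the lowest terms on the right do not cancel. Hence $\ell\,\ell_c^{m_0}=\sum_d\gamma_d\ell_d^{m_0+1}$ for some constants $\gamma_d$.

For each $d\ne c$, differentiate this identity in a direction $e_d$ with $\ell_d(e_d)=0$ and $\ell_c(e_d)=1$. The result shows that $\ell\,\ell_c^{m_0-C+1}$ is a multiple of $\ell_c^{m_0-C+2}$. The claim follows.

By Assumption 3, the points $x$ considered form a dense open set. On a dense open subset $O_1$ of it, the dimension of $S_x$ and the ranks of the $T_{x,c}$ are locally constant, by lower semicontinuity. There the pseudo-inverse of $T_{x,c}$ is continuous in $x$. So, locally uniformly on $O_1$,
$$|\nabla h(x)\wedge\nabla v_c(x)|\le M\,|T_{x,c}[h]|.\tag{A10}$$

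*Step 2: independence in $y$.* We claim that, for $x$ in a dense open set $O_2$, the functions
$$y\mapsto f_c^{(m)}(v_c(x)-w_c(y)),\qquad c\le C,\quad0\le m\le\nu,\tag{A11}$$
are linearly independent.

Choose a ball in $Z_2$ on which the $\nabla w_c$ are pairwise independent. By Lemma 1, there are finite-dimensional spaces $V_c$, not depending on $x$, with the following property. Any relation among the functions (A11), with coefficients $a_{cm}$, forces $\sum_ma_{cm}f_c^{(m)}(v_c(x)-\cdot)\in V_c$ for each $c$.

By Lemma 2(a) and analyticity, at most $\dim V_c$ numbers $u$ admit a nontrivial combination of the $f_c^{(m)}(u-\cdot)$ that lies in $V_c$. Removing the corresponding finitely many level sets of the $v_c$ from $Z_1$ gives $O_2$. Put $O=O_1\cap O_2$.

*Step 3: stability.* Fix $x_0\in O$. Choose $C(\nu+1)$ points $y_i$ at which the functions (A11), with $x=x_0$, form an invertible matrix. Let $U\subset O$ be a small closed ball around $x_0$. Let $\tilde\theta\in\Theta$ be close to $\theta^*$, with labels matched. Put $D_c=\nabla\tilde v_c\wedge\nabla v_c$ and $D=(D_1,\dots,D_C)$.

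For each $c$, take coordinates $(u,\xi)$ near $U$ with $u=v_c$. For $x\in U$ define
$$\phi_c(u)=\tilde v_c(u,\xi(x)),\qquad h_c=\tilde v_c-\phi_c(v_c).$$
The function $h_c$ vanishes where $\xi=\xi(x)$. Its $\xi$-derivatives are fixed smooth linear combinations of the components of $D_c$. Hence $|[h_c]|\le M\|D\|_{C^\nu(U)}$. Also $\nabla h_c\wedge\nabla v_c=D_c$.

By Taylor's formula, near $x$,
$$\tilde p(\cdot,y)-p(\cdot,y)=\sum_c\Big\{g_c(v_c,y)+h_c\,\tilde k_c(v_c,y)+h_c^2\,r_c(\cdot,y)\Big\}.$$
Here the $g_c$ are smooth, the $r_c$ have uniformly bounded derivatives up to order $\nu$, and
$$\tilde k_c(u,y)=\tilde\pi_c\tilde F_c'(\phi_c(u)-\tilde w_c(y)).$$
Take Taylor polynomials at $x$ and apply $\Pi_x$. This removes the $g_c$, and the middle terms become
$$\sum_{c,m}\frac{1}{m!}\,\partial_u^m\tilde k_c(v_c(x),y)\;\Pi_x[h_ct_c^m].$$
When $U$ is small and $\tilde\theta$ is close to $\theta^*$, the matrix $\partial_u^m\tilde k_c(v_c(x),y_i)$ is close to the invertible matrix chosen above. We can therefore solve for the $\Pi_x[h_ct_c^m]$. With (A10), and taking the supremum over $x\in U$, this gives
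$$\|D\|_{C^0(U)}\le M\|\tilde p-p\|_{C^\nu(Z)}+M\|D\|^2_{C^\nu(U)}.$$

We absorb the last term by interpolation, a device used by Stefanov and Uhlmann (2009). Since $D$ is bounded in $C^{4\nu}(U)$ over $\Theta$, we have $\|D\|^2_{C^\nu(U)}\le M\|D\|_{C^0(U)}^{3/2}$. So for $\tilde\theta$ close enough to $\theta^*$,
$$\|D\|_{C^0(U)}\le M\|\tilde p-p\|_{C^\nu(Z)}.\tag{A12}$$

*Step 4: the rate.* Let $K=K_1+K_2$. Over $\Theta$, the choice probabilities are bounded away from zero and bounded in $C^m(\bar Z)$ for every $m$. Their square roots therefore have bracketing entropy $O(\delta^{-K/m})$ at scale $\delta$. For $m>K/2$, this entropy bound implies that the maximum likelihood estimator converges in Hellinger distance at the rate $N^{-m/(2m+K)}$ (van de Geer 2000, Theorem 7.4).

Since $m$ is arbitrary, Assumption 5 gives $\|\hat p-p\|_{L^2(Z)}=O_p(N^{-1/2+\epsilon})$ for every $\epsilon>0$. Interpolating between $L^2$ and $C^m$, with $m$ large, gives the same conclusion in $C^\nu(Z)$.

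By Theorem 3, (A12) applies to $\hat\theta$ with probability tending to one. Near $\theta^*$, the distance between the unit gradients on $U$ is at most $M|D_c|$. Covering $Q$ with finitely many balls proves the result for alternative 1. Exchanging the alternatives proves it for alternative 2. ∎
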